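# Finding Small Hyper-Gradients without Lower-Level Growth: Hidden Convexity and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu and Zhang showed that finding stationary points of a bilevel hyper-objective can be intractable when the lower-level function is merely convex. The usual remedy is a growth condition on the lower level, such as the Polyak–Łojasiewicz (PL) condition. We show that no growth condition is needed if the lower-level gradient bounds the distance to the *graph* of the solution map. The solution map may then jump, and the hyper-objective may be discontinuous. Under this error bound, third-order smoothness and strong convexity of a single penalty function, a first-order method gets within $\delta$ of an $\epsilon$-stationary point of the exact hyper-objective in $O(\epsilon^{-2}+\log(1/\delta))$ queries, in any dimension. If the lower level is also $\mu$-strongly convex, a hyper-gradient of norm $\epsilon$ costs $\Theta(\epsilon^{-2}+\log(1/\mu))$ queries, whereas previous bounds are polynomial in $1/\mu$. If any one of the three conditions is removed, no finite query bound holds, even for randomized algorithms that see derivatives of all orders.

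## 1. Introduction

A bilevel problem consists of an upper-level function $f$ and a lower-level function $g$. Its hyper-objective formulation is
$$
\min_{x\in\mathbb R^{d_x}}\ \varphi(x):=\inf_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}
$$

Chen, Xu and Zhang (2024) identified two obstacles when $g$ is only convex in $y$. The set $Y^*(x)$ can jump, which makes $\varphi$ discontinuous. It can also be impossible to locate, which stalls zero-respecting algorithms even when $\varphi$ is a quadratic. They removed both obstacles by assuming that $\sigma f+g$ is uniformly PL for all small $\sigma\ge0$, and obtained the rate $\tilde O(\epsilon^{-2})$. They closed by asking for other conditions that escape their hardness result.

Later bounds for the hyper-objective still require lower-level growth or a Lipschitz $\varphi$. Methods for general convex $g$ control a KKT residual instead, and that residual can be small far from every stationary point of $\varphi$. This leaves the following question.

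> *Can stationary points of $\varphi$ be found efficiently when $Y^*(x)$ jumps and $g$ satisfies no growth condition?*

We answer it affirmatively by working on the graph
$$\mathcal M=\{(x,y):y\in Y^*(x)\}.$$
The PL condition says that a point with small $\nabla_yg$ is close to $\mathcal M$ *in the $y$ direction*. We ask only that it be close to $\mathcal M$. For example, if $g(x,y)=h(y)+\langle x,y\rangle$, as in pricing and incentive design, this *graph error bound* holds with constant 1 for every smooth convex $h$, however flat.

**Theorem 1.1 (Informal version of Theorem 4.2).** *Let $g$ be convex in $y$. Suppose that the graph error bound holds, that $\sigma f+g$ is strongly convex in $y$ for one $\sigma>0$, and that $g$ is third-order smooth. Then $O(\epsilon^{-2}+\log(1/\delta))$ gradient queries suffice to get within $\delta$ of a point where $\varphi$ has a subgradient of norm at most $\epsilon$.*

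The main step is structural. Convexity of $g$ prevents $\mathcal M$ from curving along the directions in which $Y^*$ jumps. As a result, a proximal term in $x$ alone makes $f$ strongly convex along $\mathcal M$, with a weight that does not depend on the growth of $g$. Approximate KKT points are then close to stationary points of $\varphi$ itself.

We also show that neither the rate nor the list of conditions can be reduced.

**Theorem 1.2 (Informal version of Theorems 3.1 and 3.2).** *Without any one of the three conditions, constant accuracy cannot be guaranteed by any finite number of queries. With all three and a $\mu$-strongly convex $g$, reaching $\|\nabla\varphi\|\le\epsilon$ takes $\Omega(\epsilon^{-2}+\log(1/\mu))$ queries, which our method attains.*

**Table 1.** Guarantees without lower-level strong convexity. Appendix A gives more detail.

| Lower level | Main further conditions | Guarantee | Cost | Reference |
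|---|---|---|---|---|
| $\mu$-PL | $\sigma f+g$ uniformly PL | small $\nabla\varphi$ | $\tilde O(\mu^{-4}\epsilon^{-2})$ | Chen, Xu, Zhang (2024) |
| $\mu$-PL | convex $Y^*(x)$ | near Clarke stationarity of $\varphi$ | dimension-dependent | Chen, Li, So (2025) |
| convex | $f$ strongly convex in $y$, bounded multipliers | KKT residual of norm $\epsilon$ | $\epsilon^{-4-o(1)}$ iterations | Dong et al. (2026) |
| convex | Assumption 2.2 | $(\delta,\epsilon)$-stationarity of $\varphi$ | $O(\epsilon^{-2}+\log\frac1\delta)$ | This paper |

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms and $A^\dagger$ for the pseudoinverse. We set $z=(x,y)$ and $F(z)=\nabla_yg(z)$. The Jacobian of $F$ is $J=[\nabla^2_{yx}g\ \ \nabla^2_{yy}g]$. For convex $g(x,\cdot)$ we have $\mathcal M=\{F=0\}$. If $Y^*(x)$ is empty, then $\varphi(x)=+\infty$.

## 2. Preliminaries

Since $\varphi$ can be discontinuous, we measure stationarity with subgradients.

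**Definition 2.1.** A vector $v$ is a *proximal subgradient* of $\varphi$ at $x^\circ$ if $\varphi(x^\circ)$ is finite and, for some $\beta>0$ and all $x$ near $x^\circ$,
$$\varphi(x)\ge\varphi(x^\circ)+\langle v,x-x^\circ\rangle-\tfrac\beta2\|x-x^\circ\|^2 .$$
A point is *$(\delta,\epsilon)$-stationary* if it is within $\delta$ of a point that has a proximal subgradient of norm at most $\epsilon$.

No convex hull is taken, so this is stronger than Goldstein stationarity. If $\nabla\varphi$ is $L$-Lipschitz, it implies $\|\nabla\varphi(x)\|\le\epsilon+L\delta$.

We collect all problem constants into one number $K\ge2$. The first assumption holds throughout.

**Assumption 2.1.** The function $f$ is nonnegative and $\nabla f$ is $K$-Lipschitz. The function $g$ is $C^2$ and convex in $y$, and $F$ and $J$ are $K$-Lipschitz. For some $R,\Delta\le K$, the initial point satisfies $\mathrm{dist}(y_0,Y^*(x_0))\le R$, and $f(x_0,y)\le\Delta$ whenever $\|y-y_0\|\le2R$.

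**Assumption 2.2.**

- (a) *Graph error bound:* $\mathrm{dist}(z,\mathcal M)\le K\|F(z)\|$ whenever $f(z)\le\Delta+2$.
- (b) *Curvature:* $f+Kg$ is $(1/K)$-strongly convex in $y$.
- (c) *Third-order smoothness:* the second derivative of $F$ exists and is $K$-Lipschitz.

Condition (b) asks $f$ to be curved only where $g$ is flat. It holds for large $K$ if either $f$ or $g$ is strongly convex in $y$. No convexity in $x$ is assumed.

Our algorithm queries only $\nabla f$ and $\nabla g$. Our lower bounds allow a *local oracle*, which returns the germs of $f$ and $g$ at the query point, and hence all existing derivatives. A randomized algorithm *succeeds* if its output is correct with probability at least $2/3$.

## 3. Negative Results for Convex Lower-Level Functions

### 3.1 None of the Three Conditions Can Be Removed

**Theorem 3.1.** *There are absolute constants $K_0,\epsilon_0>0$ with the following property. Remove any one condition from Assumption 2.2, and let $N\ge2$. Then there is a distribution over problems such that:*

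1. *Every problem satisfies Assumption 2.1 and the two remaining conditions with $K=K_0$. Its hyper-objective is $C^1$ and has a minimizer.*
2. *No randomized algorithm with $N$ local queries succeeds in finding an $(\epsilon_0,\epsilon_0)$-stationary point.*

*If (a) is removed, then $d_x=1$ and $d_y=2$. Otherwise $d_x,d_y=O(\log N)$.*

The first case strengthens the hardness theorem of Chen, Xu and Zhang (2024), which concerns zero-respecting algorithms in a dimension that grows with the budget. The third case shows that Lipschitz Hessians, the standard smoothness assumption in this area, are not enough here.

### 3.2 A Lower Bound When All Three Conditions Hold

**Theorem 3.2.** *Let $\epsilon\in(0,\epsilon_0]$ and $\mu\in(0,1]$. Consider the problems that satisfy Assumptions 2.1 and 2.2 with $K=K_0$ and whose $g$ is $\mu$-strongly convex in $y$. A randomized algorithm that succeeds in finding $\|\nabla\varphi(x)\|\le\epsilon$ on all of them needs $\Omega(\epsilon^{-2}+\log(1/\mu))$ local queries.*

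Both theorems are proved in Appendix B.

## 4. Positive Results under the Graph Error Bound

From here on, except in Appendix B, $C$ denotes positive quantities bounded by a fixed polynomial in $K$.

### 4.1 When the Graph Error Bound Holds

**Proposition 4.1.** *Assumption 2.2(a) holds in each of the following cases.*

1. *The function $g$ is $(1/K)$-PL in $y$.*
2. *Everywhere, $JJ^\top=\nabla^2_{yx}g\,\nabla^2_{xy}g+(\nabla^2_{yy}g)^2\succeq K^{-2}I$.*

*Moreover, suppose that $g$ is $C^\infty$ and $f$ has bounded sublevel sets. For almost every $\xi$, the tilted function $g-\langle\xi,y\rangle$ either has empty graph or satisfies (a) for some finite $K$.*

*Proof.* Case 1 follows from the PL error bound $\mathrm{dist}(y,Y^*(x))\le K\|F(z)\|$ (Karimi et al., 2016). In case 2, $F$ decays as $e^{-t}$ along the flow $\dot z=-J^\dagger F$. The flow therefore converges to $\mathcal M$ along a path of length at most $K\|F(z)\|$.

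By Sard's theorem, almost every $\xi$ is a regular value of $F$. The submersion theorem then gives an error bound near each point of $\{F=\xi\}$. Compactness extends it to the sublevel set. ∎

Case 2 says that $x$ can act on the directions in which $g$ is flat. It covers $g=h(y)+\langle p(x),y\rangle$ whenever $p$ has a uniformly surjective Jacobian.

**Example 4.1.** Let $h:\mathbb R\to[0,\infty)$ be $C^\infty$, convex, zero exactly on $[0,1]$, and quadratic near $\pm\infty$. Take $f=x^2+y^2$ and $g=xy+h(y)$. This is a smooth version of the discontinuous example discussed by Chen, Xu and Zhang (2024): $\varphi(0^+)=0$ and $\varphi(0^-)=1$. Since $h$ vanishes to infinite order at $0$ and $1$, it satisfies no Hölder growth condition. Yet Assumption 2.2 holds.

### 4.2 Hidden Convexity on the Graph

The next two results do not use the error bound. They are proved in Appendix C.

**Lemma 4.1.** *Under Assumption 2.2(c), let $z,z'\in\mathcal M$, $a=\|x'-x\|$ and $t=\|y'-y\|$. Then*
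$$\|J(z)(z'-z)\|\le K\left(a^{1/2}t^{3/2}+at+a^2/2\right).$$

Taylor's theorem alone gives a term of order $t^2$, which no proximal term in $x$ can absorb. In Lemma 4.1, every term contains $a$.

**Theorem 4.1.** *Under Assumption 2.2(b) and (c), let $\Lambda\ge1$ and $\beta=1100\Lambda^4K^7$. For all $z,z'\in\mathcal M$ and $\|\lambda\|\le\Lambda$,*
$$
f(z')+\frac\beta2\|x'-x\|^2\ \ge\ f(z)+\langle\nabla f(z)+J(z)^\top\lambda,\ z'-z\rangle+\frac{\|z'-z\|^2}{4K}.
$$

In particular, suppose that $F(z)=0$ and $\nabla f(z)+J(z)^\top\lambda=0$. Then $y$ minimizes $f(x,\cdot)$ over $Y^*(x)$, and $0$ is a proximal subgradient of $\varphi$ at $x$. Thus exact KKT points are always stationary for $\varphi$. The error bound makes this conclusion stable under approximation.

### 4.3 Achieving the Optimal Rate in the Deterministic Case

Fix $\Lambda=6K^2$ and the corresponding $\beta$. Let $\Pi$ be the projection onto $\{\|\lambda\|\le\Lambda\}$. For an objective $q$ and a state $(z,\lambda)$, define
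$$
G=\nabla q+J^\top\lambda,\qquad D=G+cJ^\top F,\qquad W=JG,\qquad \mathrm{res}=\|G\|+\|F\|.
$$
Appendix D fixes $c\le C$, $\eta=1/(4cK^2)$, and tolerances of the form $\rho_1=\epsilon/C$ and $\rho_2=\delta/C$.

> **Algorithm 1.**
>
> 1. From $y_0$, take steps $y\leftarrow y-F(x_0,y)/K$ until $\|F(x_0,y)\|\le1/(2c)$.
> 2. Set $(\bar z,\bar\lambda)=\mathrm{Descent}(f,(x_0,y),0,\rho_1)$.
> 3. Return the point $z$ given by $\mathrm{Descent}(f+\frac\beta2\|x-\bar x\|^2,\bar z,\bar\lambda,\rho_2)$.
>
> $\mathrm{Descent}(q,z,\lambda,\rho)$ repeats the following:
>
> - Compute estimates $\widetilde{\mathrm{res}},\tilde D,\tilde W$, each with error at most $\nu=\rho/C$.
> - If $\widetilde{\mathrm{res}}\le2\rho$, return $(z,\lambda)$.
> - Set $z\leftarrow z-\eta\tilde D$ and $\lambda\leftarrow\Pi(\lambda-\tilde W/K^2)$.

The three products with $J$ or $J^\top$ are computed by central differences of $\nabla g$. An iteration therefore costs eight gradient queries. The method never has to locate $Y^*(x)$ for a prescribed $x$.

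**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, let $0<\delta\le\epsilon\le1$. Algorithm 1 makes at most*
$$K^{O(1)}\left(\epsilon^{-2}+\log(1/\delta)\right)$$
*gradient queries. Its output is within $\delta$ of a point $(x^\circ,y^\circ)\in\mathcal M$ such that $f(x^\circ,y^\circ)=\varphi(x^\circ)$ and $\varphi$ has a proximal subgradient of norm at most $\epsilon$ at $x^\circ$.*

Because $\delta$ enters logarithmically, we also obtain small hyper-gradients in the usual sense.

**Corollary 4.1.** *If in addition $g$ is $\mu$-strongly convex in $y$, with $\mu\le1$, then $K^{O(1)}(\epsilon^{-2}+\log(1/\mu))$ gradient queries suffice to find $\|\nabla\varphi(x)\|\le\epsilon$.*

This matches Theorem 3.2. It is consistent with the lower bounds that are polynomial in $1/\mu$ (Ji, 2025; Chen, Ji and Zhang, 2025), because $K$ can grow with $1/\mu$. For $g=h(y)+\langle x,y\rangle$, however, the error bound constant stays equal to 1 as $\mu\to0$.

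### 4.4 Extension to the Stochastic Case

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, suppose that gradients are observed through independent unbiased samples of variance at most $K^2$. An $(\epsilon,\epsilon)$-stationary point can be found with probability at least $1-\pi$ using*

- *$K^{O(1)}\epsilon^{-4}\log\frac{2}{\epsilon\pi}$ samples, if only $\nabla f$ is noisy;*
- *$K^{O(1)}\epsilon^{-5}\log\frac{2}{\epsilon\pi}$ samples, if both gradients are noisy.*

The first rate is optimal up to the logarithm, already for single-level problems (Arjevani et al., 2023). We do not claim that the second is optimal.

## 5. Conclusions and Future Works

Neither continuity of $Y^*$ nor growth of $g$ is necessary for finding stationary points of the hyper-objective. An error bound to the graph of $Y^*$ can replace both, at the optimal deterministic rate.

Our polynomial in $K$ has a large degree, and we have not tried to optimize it. Our class also does not contain the nonconvex PL problems of Chen, Xu and Zhang (2024). Finding the sharp dependence on $K$ and handling lower-level constraints remain open.

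## Appendix A. Related Works

**Stationarity of the hyper-objective.** Kwon et al. (2024) and Chen, Xu and Zhang (2024) assume uniform growth of the penalty function. The closest structural result to Theorem 4.1 is due to Chen, Li and So (2025). They prove weak concavity of $\varphi$, and weak convexity of its pessimistic counterpart, with moduli that depend on the PL constant. Masiha et al. (2026) use a local PL condition, and Wu et al. (2026) use uniform convexity. Yang, Jiang and Yue (2026) allow discontinuous solution maps, but their Clarke stationarity guarantee requires a locally Lipschitz $\varphi$ and global lower-level solves.

**KKT guarantees.** Lu and Mei (2024) bound KKT residuals for convex lower levels. Liu et al. (2023) and Dong et al. (2026) do so for convex $g$ and strongly convex $f(x,\cdot)$, under boundedness assumptions on the multipliers. Theorem 3.1 shows that these two convexity assumptions alone give no query bound for stationarity of $\varphi$.

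**Borrowed ideas.**

- Case 2 of Proposition 4.1 is a uniform linear independence constraint qualification. It generalizes the ample parameterization of Dontchev and Rockafellar (2001).
- Our merit function is a variant of the exact augmented Lagrangian of Di Pillo and Grippo (1979).
- Lemma 4.1 uses the inequality of Glaeser (1963). Nesterov (2021) also uses convexity to control third derivatives by second and fourth derivatives.
- Chen, Li and Zhang (2025) use higher-order differences to reduce stochastic cost in the strongly convex case.
- Hiding a descent cone at a point that cannot be located is an idea of Kornowski and Shamir (2022).

## Appendix B. Proof of Theorems 3.1 and 3.2

In this appendix, $C$ denotes absolute constants, and all instances start at the origin. Fix an even $C^\infty$ function $\chi$ that equals 1 on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is nonincreasing on $[0,\infty)$. Fix also an even convex $C^\infty$ function $\omega_4$ that equals $s^4$ on $[-1,1]$ and has bounded derivatives of orders 2 to 4.

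### B.1 A Point That Cannot Be Located

Write $y=(t,w)\in\mathbb R\times\mathbb R^d$ with $d\ge0$, and let $e$ be the first unit vector. Let $\theta\le1/12$, and let $\xi_0,\dots,\xi_{n-1}$ be independent uniform signs. Define
$$r_k=\theta^k,\qquad t_0=0,\qquad t_{k+1}=t_k+2\xi_kr_{k+1},\qquad I_k=[t_k-r_k,t_k+r_k],$$
$$S(y)=y-\sum_{k<n}(t_{k+1}-t_k)\,\chi\!\left(\|y-t_ke\|/r_k\right)e,\qquad T(t)=\langle S(t,0),e\rangle .$$
Put $\tau=t-t_n$ and $Y=(\tau,w)$. Note that $S(t_ne)=0$, and $S(y)=y$ for $\|y\|\ge1$.

**Lemma B.1.** *For each $\vartheta\in(0,0.1]$ there is a $\theta$, independent of $n$ and $d$, for which the following hold.*

1. *$\|\nabla S-I\|\le\vartheta$, and $\|Y\|^{j-1}\|\nabla^jS\|\le\vartheta$ for $j=2,3,4$.*
2. *Suppose that each oracle answer depends on the signs only through the germs of $S$ at the queried $y$ and of $T$ at its first coordinate $t$. Then the probability that one of $N$ adaptive queries has $t\in I_n$ is at most $2N/n$.*

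*Proof.* The $k$-th summand varies only on the shell $r_k/2\le\|y-t_ke\|\le r_k$, and these shells are disjoint. On that shell, $\|Y\|\le2r_k$ and the $j$-th derivative of the summand is at most $C\theta r_k^{1-j}$. This gives part 1.

If $t\notin I_k$, both germs are determined by $\xi_0,\dots,\xi_{k-1}$. So we can answer a query by revealing signs in order until $t\notin I_k$ or $k=n$. The two candidates for $I_{k+1}$ are disjoint, so each new sign ends this process with probability at least $1/2$. Each query thus reveals at most two new signs in expectation. A query in $I_n$ forces all $n$ signs to be revealed, and Markov's inequality gives part 2. ∎

Part 1 implies
$$\|S(y)-Y\|\le\vartheta\|Y\|,\qquad 1\le(T^2)''\le3,\qquad|(T^2)'|\ge|\tau|,\qquad (T^4)''\ge7\tau^2.\tag{2}$$

**Proof of Theorem 3.2.** Carmon et al. (2020) show that randomized algorithms need $\Omega(\epsilon^{-2})$ local queries for 1-smooth functions $f_0\ge0$ with $f_0(0)\le1$. Taking $f=f_0(x)+y^2/2$ and $g=y^2/2$ gives the first term.

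For the second term, take $f=T(y)^2$ and $g=\mu y^2/2-xy$, with $n$ the largest integer such that $r_n\ge\mu$. The assumptions hold with an absolute $K$. By (2), $|\varphi'(x)|\ge|x/\mu-t_n|/\mu$, so a correct output has $x/\mu\in I_n$. Counting this point as one more query, Lemma B.1 gives $2(N+1)\ge2n/3$. ∎

### B.2 Removing the Error Bound

Let $y=(t,s)\in\mathbb R^2$, let $\xi$ be one more uniform sign, and set
$$f=(x-s)^2+s^2+t^2,\qquad g=\omega_4(T(t))+\zeta\left(s^2+\xi\,\chi(\tau/r_n)\sin s\right).$$
By Lemma B.1 and (2), $\omega_4\circ T$ is convex and its derivatives of orders 2 to 4 are at most $C$.

Outside the strips $r_n/2\le|\tau|\le r_n$, the Hessian of $g$ is diagonal and nonnegative. On the strips,
$$g_{tt}\ge r_n^2-C\zeta/r_n^2,\qquad g_{ss}\ge\zeta,\qquad|g_{ts}|\le C\zeta/r_n.$$
So for a small $\zeta>0$ depending only on $r_n$, the function $g$ is convex, and Assumption 2.1 and conditions (b) and (c) hold with an absolute $K$.

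Let $s_0\in(0.4,0.5)$ solve $2s_0=\cos s_0$. The point $(t_n,-\xi s_0)$ is a strict local minimizer of $g$, and hence its unique minimizer. Thus $\varphi(x)=(x+\xi s_0)^2+\text{const}$. For $\epsilon_0\le0.1$, the sign of any $(\epsilon_0,\epsilon_0)$-stationary point determines $\xi$.

Until a query has $t\in I_n$, the run coincides with the run on the problem without the $\xi$ term. The success probability is therefore at most $1/2+2N/n$, which is below $2/3$ for $n=24N$.

### B.3 Removing Curvature or Third-Order Smoothness

We will choose absolute constants in this order: a small $\gamma$, then a small $\vartheta$ and a large $A$. Until they are fixed, $C$ does not depend on them. Let $r=r_n/2$ and $Z=r+\|Y\|$.

**A convex function that is flat at $Y=0$.** Let $\omega_3(0)=\omega_3'(0)=0$, with $\omega_3''$ smooth, nondecreasing, equal to $s$ on $[0,5]$ and constant on $[6,\infty)$. Put
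$$\Omega(y)=\omega_3(\|y\|),\qquad h_0(y)=\tfrac r2\|y\|^2+\Omega(S(y)).$$
The Hessian of $\Omega$ is bounded and Lipschitz, and
$$\frac{\omega_3'(\|y\|)}{\|y\|}I\preceq\nabla^2\Omega(y)\preceq C\|y\|I .$$
By the chain rule,
$$\nabla^2h_0=rI+\nabla S^\top\nabla^2\Omega(S)\nabla S+\nabla\Omega(S)\cdot\nabla^2S.$$
Lemma B.1 shows that this matrix is bounded and Lipschitz, with absolute constants. It is at least $(r+0.7\,\omega_3'(\|S\|)/\|S\|)I$, and it is within $C\vartheta\|Y\|$ of $rI+\nabla^2\Omega(Y)$. The $(t,w)$ block of $\nabla^2\Omega(Y)$ has norm at most $C|\tau|$. Hence
$$rI\preceq\nabla^2h_0\preceq CZI,\qquad\|\nabla_w\partial_th_0\|\le C(|\tau|+\vartheta Z),\tag{3}$$
and $\nabla^2h_0\succeq0.3ZI$ wherever $\|Y\|\le4$.

**A hidden cone.** Draw $u$ uniformly from the unit sphere of $\mathbb R^d$. Let $\alpha=\langle w,u\rangle+r$ and $w_\perp=w-\langle w,u\rangle u$. Define
$$P(y)=\tau\alpha^2\,\chi(\tau/\alpha)\,\chi(\|w_\perp\|/\alpha)\,\chi(\alpha/2)$$
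for $\alpha>0$, and $P=0$ otherwise. It is supported in
$$\mathcal C=\{|\tau|\le\alpha,\ \|w_\perp\|\le\alpha,\ \alpha\le2\}.$$
On $\mathcal C$ we have $\|Y\|\le4$ and $\alpha\le Z$. Apart from its last cutoff, $P$ is homogeneous of degree 3 in $(\tau,\alpha,w_\perp)$. So $\|\nabla^jP\|\le C\alpha^{3-j}$ for $j\le3$ and $\alpha>0$, and $P$ has a Lipschitz Hessian.

For small $\gamma$, the function $h=h_0-\gamma P$ is therefore $(r/2)$-strongly convex, and $\|\nabla^2h\|\le CZ$.

**The two instances.** Let $M$ be an absolute bound on $|\partial_th|$ over $\mathcal C$. Fix a smooth $\psi\ge0$ with $0\le\psi'\le1$, bounded $\psi''$, and $\psi'=1$ on $[-M,M]$. Write $x=(x_t,x_w)$ and define
$$f_1(x,y)=\psi(x_t)/\gamma+AT(t)^2+\|w\|^2/2,\qquad\Psi(y)=f_1(\nabla h(y),y).$$
Both instances have $g=H(y)-\langle x,y\rangle$, so (a) holds with constant 1.

- To remove (c), take $f=f_1$ and $H=h$. Here $f$ is strongly convex in $y$, so (b) holds.
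- To remove (b), take $f=\Psi(y)$ and $H=\frac r2\|y\|^2+\omega_4(\|w\|)$. Here (c) holds.

In both cases $\nabla f$ is Lipschitz and the minimizer of $H$ is bounded, so Assumption 2.1 holds with a $K$ independent of $n$ and $d$. The map $\nabla H$ is a $C^1$ diffeomorphism, and $\varphi(\nabla H(y))=\Psi(y)$. Since $\Psi$ is coercive, $\varphi$ has a minimizer. Since $\|\nabla^2H\|\le CZ$,
$$\|\nabla\Psi(y)\|\le CZ\,\|\nabla\varphi(\nabla H(y))\|.\tag{4}$$

**All stationary points lie deep in the cone.** Let $\mathcal T=\{y\in\mathcal C:\alpha>1\}$. The map $Q(y)=w-\nabla_w\partial_tP(y)$ is $C$-Lipschitz. We claim that
$$Z\le C(\|Q(y)\|+|\tau|)\qquad\text{for }y\notin\mathcal T.\tag{5}$$
If $\alpha>1$, then $y\notin\mathcal C$, so $Q=w$ and $\|w\|\ge r$, which gives (5).

Now let $\alpha\le1$. At $\tau=0$, the derivative $\partial_tP$ equals $\alpha^2\chi(\|w_\perp\|/\alpha)$ for $\alpha>0$ and vanishes otherwise. Since $\chi'\le0$ on $[0,\infty)$, the component of $Q$ orthogonal to $u$ has norm at least $\|w_\perp\|$ there. If also $w_\perp=0$, then
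$$\langle Q,u\rangle=\alpha-r-2\max\{\alpha,0\}=-(r+|\alpha|).$$
Lipschitz continuity of $Q$ now gives
$$\|w_\perp\|\le\|Q(y)\|+C|\tau|,\qquad r+|\alpha|\le\|Q(y)\|+C(|\tau|+\|w_\perp\|).$$
Since $Z\le2r+|\tau|+|\alpha|+\|w_\perp\|$, this proves (5).

Because $\psi'(\partial_th)=1$ on $\mathcal C$, we have everywhere
$$\nabla\Psi=(A(T^2)',w)-\nabla\partial_tP+\gamma^{-1}\psi'(\partial_th)\,\nabla\partial_th_0 .$$
By (2) and (3),
$$\|Q\|\le\|\nabla\Psi\|+C\gamma^{-1}(|\tau|+\vartheta Z),\qquad A|\tau|\le\|\nabla\Psi\|+C\gamma^{-1}Z.$$
Substituting these into (5), with $A\ge1/\gamma$, yields
$$Z\le C\|\nabla\Psi\|+C\left(\frac\vartheta\gamma+\frac1{A\gamma^2}\right)Z\qquad\text{for }y\notin\mathcal T.$$
Choose $\vartheta$ and $A$ so that the last term is at most $Z/2$. By (4), $\|\nabla\varphi\|\ge1/C$ outside $\nabla H(\mathcal T)$.

On $\mathcal T$ we have $\langle w,u\rangle\ge1/2$, $\|Y\|\le4$ and $\|\nabla H\|\le C$. In the two instances, $\nabla_wH$ equals
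$$(r+\|Y\|/2)\,w+O(\vartheta+\gamma)\qquad\text{and}\qquad\left(r+\omega_4'(\|w\|)/\|w\|\right)w,$$
respectively. For small $\gamma$ and $\vartheta$, both have inner product at least $1/16$ with $u$. So there are absolute constants $\epsilon_0>0$ and $c_0\in(0,1/3]$ such that every $(\epsilon_0,\epsilon_0)$-stationary point satisfies
$$\langle x_w,u\rangle>c_0\|x_w\|.\tag{6}$$

**The cone is never seen.** Run the algorithm on the problem obtained by setting $P=0$. This run is independent of $u$. By Lemma B.1 and concentration on the sphere, both of the following hold except with probability $2N/n+2(N+1)e^{-c_0^2d/2}$:

- no query has $t\in I_n$;
- $|\langle v,u\rangle|\le c_0\|v\|$ whenever $v$ is a queried $w$ or the output $x_w$.

On this event no query lies in $\mathcal C$. Indeed, such a query would satisfy $0.94\|w\|\le\|w_\perp\|\le\alpha\le\|w\|/3+r$. This forces $|\tau|\le\alpha\le2r=r_n$, so $t\in I_n$.

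The run on the true problem is therefore identical, and its output violates (6). Taking $n=24N$ and $d=\lceil C\log N\rceil$ completes the proof of Theorem 3.1. ∎

## Appendix C. Proof of Theorem 4.1

**Proof of Lemma 4.1.** Since $F(z')=0$, we have $\|F(x,y')\|\le Ka$. Since $J$ is $K$-Lipschitz,
$$\|F(z')-F(x,y')-\nabla^2_{yx}g(z)(x'-x)\|\le K(at+a^2/2).\tag{7}$$
This settles the case $t=0$. Otherwise let $v=(y'-y)/t$ and $u(\cdot)=v^\top\nabla^2_{yy}g(x,\cdot)v$.

The function $u$ is nonnegative by convexity, and its gradient is $K$-Lipschitz. Hence $\|\nabla u\|^2\le2Ku$. By symmetry of the third derivative,
$$\frac{d^2}{ds^2}F(x,y+sv)=\nabla u(y+sv).$$
Moreover,
$$\int_0^tu(y+sv)\,ds=\langle F(x,y')-F(z),v\rangle\le Ka.$$
Taylor's formula and the Cauchy–Schwarz inequality give
$$
\|F(x,y')-\nabla^2_{yy}g(z)(y'-y)\|\le\int_0^t(t-s)\sqrt{2Ku(y+sv)}\,ds\le\sqrt{\frac{t^3}3\cdot2K^2a}.
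$$
Adding (7) proves the lemma. ∎

**Proof of Theorem 4.1.** Convexity gives $g(x,y')-g(z)\le\langle F(x,y'),y'-y\rangle\le Kat$. By condition (b) and $F(z)=0$,
$$f(x,y')\ge f(z)+\langle\nabla_yf(z),y'-y\rangle+\frac{t^2}{2K}-K^2at.$$
By smoothness,
$$f(z')\ge f(x,y')+\langle\nabla_xf(z),x'-x\rangle-Kat-Ka^2/2.$$
Combining these with Lemma 4.1, we get
$$
f(z')-f(z)-\langle\nabla f(z)+J(z)^\top\lambda,z'-z\rangle\ge\frac{t^2}{2K}-\Lambda Ka^{1/2}t^{3/2}-3\Lambda K^2at-\Lambda Ka^2 .
$$
Young's inequality gives
$$\Lambda Ka^{1/2}t^{3/2}\le\frac{t^2}{8K}+512\Lambda^4K^7a^2,\qquad3\Lambda K^2at\le\frac{t^2}{8K}+18\Lambda^2K^5a^2.$$
So the right side above is at least $(t^2+a^2)/(4K)-\beta a^2/2$. ∎

## Appendix D. Proof of Theorem 4.2

Let $q$ be either $f$ or $f+\frac\beta2\|x-\bar x\|^2$. For $\|\lambda\|\le\Lambda$, the map $G(\cdot,\lambda)$ is Lipschitz with constant $L=K+\beta+K\Lambda$. We use the merit function
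$$V(z,\lambda)=q(z)+\langle\lambda,F(z)\rangle+\frac c2\|F(z)\|^2+\frac b2\|G(z,\lambda)\|^2.$$
Lemma D.2 provides a constant $C_1\ge1$ that does not depend on $b$ or $c$. We set $b=1/(8LC_1)$ and then take $c\ge L$ to be a sufficiently large polynomial in $K$.

Call $(z,\lambda)$ *admissible* if $\|\lambda\|\le\Lambda$ and $V(z,\lambda)\le\Delta+1$. Let $\hat z$ be a point of $\mathcal M$ nearest to $z$. Quantities without arguments are evaluated at $(z,\lambda)$.

**Lemma D.1.** *At an admissible state:*

1. *$\|F\|\le1/(2K^5)$ and $\|z-\hat z\|\le K\|F\|$.*
2. *$0\le V-q(\hat z)\le b\|G\|^2+c\|F\|^2$, and $\|\nabla f(\hat z)\|\le2K$.*
3. *The nonzero singular values of $J(\hat z)$ are at least $1/K$, and $\|J^\top F\|\ge\|F\|/(2K)$.*

*Proof.* Since $\Lambda\|F\|\le c\|F\|^2/4+\Lambda^2/c$, we have $f(z)+c\|F\|^2/4\le\Delta+2$. Part 1 follows from $f\ge0$ and the error bound, for large $c$.

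Smoothness of $q+\langle\lambda,F\rangle$ gives
$$|q(\hat z)-q(z)-\langle\lambda,F\rangle|\le K\|G\|\|F\|+\frac{LK^2}2\|F\|^2\le\frac b2\|G\|^2+\frac c2\|F\|^2$$
when $c\ge K^2/b+LK^2$. This is the first claim of part 2. It implies $f(\hat z)\le\Delta+1$, so $\|\nabla f(\hat z)\|^2\le2Kf(\hat z)\le4K^2$.

As $f(\hat z)<\Delta+2$, the error bound holds near $\hat z$. Fix $v$, and let $z_s\in\mathcal M$ be nearest to $\hat z+sv$. Then
$$\|z_s-\hat z-sv\|\le Ks\|J(\hat z)v\|+O(s^2).$$
Every limit point of $(z_s-\hat z)/s$ as $s\downarrow0$ lies in $\ker J(\hat z)$. Hence $\mathrm{dist}(v,\ker J(\hat z))\le K\|J(\hat z)v\|$, which bounds the singular values.

Finally, $F$ is within $K^3\|F\|^2/2$ of $J(\hat z)(z-\hat z)$, which lies in the range of $J(\hat z)$. Also $\|J-J(\hat z)\|\le K^2\|F\|$. Therefore
$$\|J^\top F\|\ge\frac{\|F\|}K-\left(\frac{K^2}2+\frac{K^4}2+K^2\right)\|F\|^2\ge\frac{\|F\|}{2K}.\qquad∎$$

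Let $E=\Pi(\lambda-W/K^2)-\lambda$ be the exact multiplier step.

**Lemma D.2.** *At an admissible state with $\|\nabla q(\hat z)\|\le3K$,*
$$c\|F\|+\|G\|\le C_1(\|D\|+\|E\|).$$

*Proof.* The constants in this proof do not depend on $b$ or $c$. Let $\hat\lambda=-(J(\hat z)^\top)^\dagger\nabla q(\hat z)$. Then $\|\hat\lambda\|\le\Lambda/2$ by Lemma D.1, and
$$W(\hat z,\lambda)=J(\hat z)J(\hat z)^\top(\lambda-\hat\lambda).$$
We have $\|W\|\le C$ and $\|W-W(\hat z,\lambda)\|\le C\|F\|$. Hence
$$\langle W,\lambda-\hat\lambda\rangle\ge-C\|F\|.\tag{8}$$
For every $\|\lambda'\|\le\Lambda$, the projection satisfies
$$\langle W+K^2E,\ \lambda+E-\lambda'\rangle\le0,\tag{9}$$
and so $\langle W,\lambda-\lambda'\rangle\le C\|E\|$.

If $F=0$, then $G=D$ and we are done. Otherwise take $\lambda'=\hat\lambda+\frac\Lambda2F/\|F\|$ and subtract (8). This gives
$$-\langle W,F\rangle\le C\|F\|(\|E\|+\|F\|).$$
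On the other hand, $G=D-cJ^\top F$, so
$$-\langle W,F\rangle=c\|J^\top F\|^2-\langle D,J^\top F\rangle\ge\frac{c\|F\|^2}{4K^2}-K\|D\|\|F\|.$$
For large $c$, these two bounds give $c\|F\|\le C(\|D\|+\|E\|)$. Finally, $\|G\|\le\|D\|+cK\|F\|$. ∎

**Lemma D.3.** *At a state as in Lemma D.2, an iteration of Descent that does not return has $\mathrm{res}\ge\rho$ and decreases $V$ by at least $\mathrm{res}^2/C$. In particular, the next state is admissible. An iteration that returns has $\mathrm{res}\le3\rho$.*

*Proof.* The bounds on $\mathrm{res}$ follow from $\nu\le\rho$. Consider a displacement $(p,m)$ with $\|\lambda+m\|\le\Lambda$. Using $\|F\|\le1$, we have
$$
\begin{aligned}
q(z+p)+\langle\lambda,F(z+p)\rangle&\le q(z)+\langle\lambda,F\rangle+\langle G,p\rangle+\tfrac L2\|p\|^2,\\
\langle m,F(z+p)\rangle&\le\|m\|(\|F\|+K\|p\|),\\
\tfrac12\|F(z+p)\|^2&\le\tfrac12\|F\|^2+\langle J^\top F,p\rangle+K^2\|p\|^2,\\
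\|G(z+p,\lambda+m)\|&\le\|G+J^\top m\|+L\|p\|.
\end{aligned}
$$
Since $bL\le1$ and $c\ge L$, the change in $V$ is at most
$$
\begin{aligned}
U(p,m)={}&\langle D,p\rangle+2cK^2\|p\|^2+b\left(\langle W,m\rangle+\tfrac{K^2}2\|m\|^2\right)\\
&+\|m\|\|F\|+2K\|m\|\|p\|+bL\|G\|\|p\|.
\end{aligned}
$$

First take the exact step $(p,m)=(-\eta D,E)$. By (9) with $\lambda'=\lambda$, the first line of $U$ is at most
$$-\frac\eta2\|D\|^2-\frac{bK^2}2\|E\|^2.$$
Let $C_2=4K^2C_1+2K+1$. By Lemma D.2, $1/c=4K^2\eta$ and $bLC_1=1/8$, the second line is at most
$$\frac\eta8\|D\|^2+\eta C_2\left(\|D\|\|E\|+\|E\|^2\right)\le\frac\eta4\|D\|^2+3\eta C_2^2\|E\|^2 .$$
For large $c$, it follows that
$$U(-\eta D,E)\le-\frac\eta4\left(\|D\|^2+\|E\|^2\right)\le-\frac{\eta}{8C_1^2}\,\mathrm{res}^2.$$

The actual step differs from the exact one by at most $\nu$ in each block. The norms of $D$, $E$, $W$, $G$ and $F$ are at most $C\,\mathrm{res}$, so $U$ changes by at most $C\nu(\mathrm{res}+\nu)$. For $\nu=\rho/C$ with $C$ large, this is at most half of the decrease. ∎

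**Lemma D.4.** *Let $q=f+\frac\beta2\|x-\bar x\|^2$. At an admissible state, every $z'\in\mathcal M$ satisfies*
$$q(z')\ge V-C\,\mathrm{res}^2+\frac{\|z'-z\|^2}{16K}.$$

*Proof.* Apply Theorem 4.1 at $\hat z$ and expand the quadratic term around $\hat x$. This gives
$$q(z')\ge q(\hat z)+\langle G(\hat z,\lambda),z'-\hat z\rangle+\frac{\|z'-\hat z\|^2}{4K}\ge q(\hat z)-2K\|G(\hat z,\lambda)\|^2+\frac{\|z'-\hat z\|^2}{8K}.$$
By Lemma D.1, $\|z-\hat z\|$ and $\|G(\hat z,\lambda)\|$ are at most $C\,\mathrm{res}$, and $q(\hat z)\ge V-C\,\mathrm{res}^2$. The claim follows. ∎

**Proof of Theorem 4.2.**

*Step 1.* We allow gradient errors up to $1/(64c^2K^2)$, for use in Appendix E. Fix $y^*\in Y^*(x_0)$ within $R$ of $y_0$. Cocoercivity gives
$$\|y-F/K-y^*\|^2\le\|y-y^*\|^2-\|F\|^2/K^2 .$$
Before the step stops, $\|F\|\ge1/(4c)$. So each update reduces $\|y-y^*\|$ by at least $1/(64c^2K^3)$. After at most $C$ updates, we have $\|F\|\le1/c$ and $\|y-y_0\|\le2R$. Then $V(z,0)\le\Delta+1/(2c)+bK^2\le\Delta+1$, so the state is admissible.

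*Step 2.* With $q=f$, Lemma D.1 shows that Lemma D.3 applies at every iteration, and that $V\ge0$. So the call returns within $C/\rho_1^2$ iterations, at an admissible state with $\mathrm{res}\le3\rho_1$.

*Step 3.* Switching to $q=f+\frac\beta2\|x-\bar x\|^2$ changes neither $V$ nor $\mathrm{res}$ at $(\bar z,\bar\lambda)$. Call this value of the merit function $\bar V$. By Lemma D.4 and the choice $\rho_1=\epsilon/C$,
$$z'\in\mathcal M\ \text{ and }\ q(z')\le\bar V\quad\Longrightarrow\quad\|z'-\bar z\|\le\epsilon/\beta.\tag{10}$$
The set of such $z'$ is compact, and it is nonempty by Lemma D.1. So $q$ has a minimizer $z^\circ$ on $\mathcal M$.

It follows that $f(z^\circ)=\varphi(x^\circ)$ and that $x^\circ$ globally minimizes $\varphi+\frac\beta2\|\cdot-\bar x\|^2$. Hence $\beta(\bar x-x^\circ)$ is a proximal subgradient of $\varphi$ at $x^\circ$. By (10), its norm is at most $\epsilon$.

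At any state of the second call with $V\le\bar V$, we have $q(\hat z)\le\bar V$. Then (10) gives $\|\nabla q(\hat z)\|\le2K+\epsilon\le3K$. By induction, Lemma D.3 applies throughout the call. Lemmas D.1 and D.4 give
$$0\le V-q(z^\circ)\le C\,\mathrm{res}^2,\qquad\|z-z^\circ\|\le C\,\mathrm{res}.$$
So each iteration that does not return shrinks $V-q(z^\circ)$ by a factor $1-1/C$. Such an iteration also requires $V-q(z^\circ)\ge\rho_2^2/C$. The call therefore returns within $C\log(C/\rho_2)$ iterations, with $\|z-z^\circ\|\le C\rho_2\le\delta$.

*Gradient queries.* For a step $h>0$, we use
$$Jv\approx\frac{F(z+hv)-F(z-hv)}{2h},\qquad J^\top v\approx\frac{\nabla g(x,y+hv)-\nabla g(x,y-hv)}{2h}.$$
Each quotient is the average of the desired product over a segment centered at $z$. By condition (c), its error is at most $Kh^2\|v\|^3/6$. At the states visited, every vector $v$ to which we apply these formulas has norm at most $C$.

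If $\nabla f$ and $\nabla g$ are known up to errors $\nu_f,\nu_g\le1$, with $\nu_g\le h\le1$, the estimates in Descent thus have error at most
$$C\left(\nu_f+h^2+\nu_g/h\right).\tag{11}$$
With exact gradients, $h=\sqrt\nu/C$ suffices. ∎

**Proof of Corollary 4.1.** The solution $y^*(x)$ is $(K/\mu)$-Lipschitz, and
$$\nabla\varphi(x)=\left(\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf\right)(x,y^*(x)).$$
Since $f(z^\circ)\le\Delta+1$, we have $\|\nabla f(z^\circ)\|\le2K$. Comparing the factors one at a time gives
$$\|\nabla\varphi(x)-\nabla\varphi(x^\circ)\|\le C\mu^{-3}\|x-x^\circ\|.$$
Apply Theorem 4.2 with accuracy $\epsilon/2$ and $\delta=\epsilon\mu^3/(2C)$. ∎

## Appendix E. Proof of Theorem 4.3

Run Algorithm 1 with $\delta=\epsilon$ and $h=\sqrt\epsilon/C$. By (11), the proof of Theorem 4.2 remains valid as long as every gradient estimate satisfies
$$\nu_f\le\epsilon/C,\qquad\nu_g\le\epsilon^{3/2}/C.$$
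In that case the algorithm needs at most $N=C\epsilon^{-2}$ estimates. We stop it if it exceeds this number.

We compute each noisy estimate as a geometric median of means of fresh samples. For variance at most $K^2$ and $\nu'\le1$, this estimator has error at most $\nu'$ with probability $1-\pi'$ using $O(K^2\nu'^{-2}\log(2/\pi'))$ samples, in any dimension (Minsker, 2015).

Take $\pi'=\pi/N$ and apply a union bound. Up to the logarithm, an estimate of $\nabla f$ costs $C\epsilon^{-2}$ samples, and a noisy estimate of $\nabla g$ costs $C\epsilon^{-3}$. Multiplying by $N$ gives both bounds. ∎
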